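# Statistical search for one excellent element at high confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ elements is independently excellent with probability $p=\lambda/n\le 1/2$. A deterministic procedure uses $r$ rounds of noiseless subset tests and must output an excellent element with probability at least $1-\alpha$, where $(1-p)^n\le\alpha\le1/4$. Nagananda and Kim proved that for two rounds, with $\lambda$ and $\alpha>e^{-\lambda}$ fixed, the optimal expected number of tests is $\Theta(\log n)$. We determine how far this law extends when the parameters vary. For fixed $p$ and every $r\ge2$, the optimum equals the $r$-th inverse Ackermann function of $1/\alpha$, up to an additive constant that depends only on $p$. In particular, two rounds cost $\log^*(1/\alpha)+O_p(1)$ tests, and every further round lowers the order of growth as $\alpha\to0$. For two rounds and $\alpha\ge e^{-\lambda}$, we also determine the optimum up to absolute constant factors, jointly in $n$, $\lambda$ and $\alpha$. In this range, as $p\to0$, two rounds achieve $O(\log(1/p))$ expected tests exactly when $\alpha\ge p^{O(1)}$. The two-round lower bound rests on an entropy inequality for subset tests applied to dependent random sets.

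## 1 Introduction

Katona (2011) asked how many subset tests are needed to find one excellent element among $n$ when the tests are made in two rounds. In the worst case the answer is about $2\sqrt n$. Gerbner and Vizer (2020) proved that it is $rn^{1/r}+O(1)$ for any fixed number $r$ of rounds. Nagananda and Kim (2026) made the problem statistical: elements are excellent independently with probability $\lambda/n$, the search may fail with probability $\alpha$, and the cost is the expected number of tests. For fixed $\lambda$ and $e^{-\lambda}<\alpha<1$, they showed that the two-round optimum is $\Theta(\log n)$, with constants depending on $\lambda$ and $\alpha$. They asked how much weaker test families can save, and whether further rounds change more than the constants in some regime.

In this paper we let all the parameters vary. A small $\alpha$ is feasible only when $\lambda$ is large, and the procedure must then prepare for rare long stretches of the population that contain nothing excellent. We show that the price of this preparation follows the inverse Ackermann hierarchy, with one level for each round. With only two rounds there is a second price, which can raise the cost from $\log(1/p)$ to $\log^2(1/p)$. Both effects are established with matching constructions and lower bounds.

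Several neighboring problems have been studied. Bshouty and Haddad-Zaknoon (2023) and Bshouty (2026) treat the detection of a few defectives by nonadaptive or fully adaptive procedures. Their lower bounds concern deterministic correctness or constant failure probability. Families that always reveal one member of a set of at most $k$ elements are the single-user tracing families of Csűrös and Ruszinkó (2005), whose rate is $\Theta(1/k)$ by Alon and Asodi (2006). For error-free recovery of the *whole* excellent set in two stages, Knill (1995) and Berger and Levenshtein (2002) showed that rare configurations force order $\log^2 n/\log\log n$ tests at $p=1/n$. Their bounds do not apply to a procedure that may ignore all but one excellent element. Ideas borrowed from other work are credited where they are used.

### 1.1 Problem formulation

Let $E\subseteq[n]$ contain each element independently with probability $p=\lambda/n$, where $0<p\le1/2$. A test $A\subseteq[n]$ is positive if $A\cap E\ne\varnothing$, and negative otherwise. An $r$-round procedure chooses $r$ successive collections of tests, possibly empty. Each collection is a deterministic function of the earlier responses. The procedure then outputs an element or declares failure, and it succeeds if it outputs a member of $E$. Let $T$ be the total number of tests, and define

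$$M_n^{(r)}(\lambda,\alpha)=\inf\{\mathbb E[T]:\ \mathbb P(\text{success})\ge1-\alpha\}.$$

A procedure that meets the constraint is *admissible*. One exists exactly when $\alpha\ge(1-p)^n$. At equality the procedure must be *error-free*, meaning that it succeeds whenever $E\neq\varnothing$.

Logarithms are natural unless a base is shown, and we write

$$\ell=\log(1/p),\qquad L=\log(1/\alpha).$$

Constants denoted by $C$, and those implied by $O$, $\Omega$ and $\Theta$, are absolute unless a subscript shows otherwise. The symbol $p_0$ denotes a sufficiently small absolute constant.

Section 2 states and proves the results. Section 3 illustrates them, and Section 4 lists what remains open.

## 2 Search in $r$ rounds at a prescribed confidence

On the nonnegative integers define the Ackermann hierarchy by

$$a_1(x)=2^x,\qquad a_r(0)=1,\qquad a_r(x+1)=a_{r-1}(a_r(x))\quad(r\ge2),$$

and let $J_r(x)=\min\{j\ge0:a_r(j)\ge x\}$. Thus $J_2=\log^*$ is the iterated binary logarithm, $J_3=\log^{**}$, and so on. By induction, $a_r$ is increasing, $2^x\le a_r(x)\le a_{r+1}(x)$, and $a_r(x+1)\ge2^{a_r(x)}$ for $r\ge2$.

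An element is *compatible* with a family of tests if it lies in no negative member of the family. Excellent elements are always compatible. For a set $V$ of size $v$ and an integer $k\ge1$, we shall use the bounds

$$\mathbb P(|E\cap V|\ge k)\le (pv)^k,\qquad\text{and}\qquad \mathbb P(|E\cap V|\ge k)\le e^{-k}\ \text{ if } k\ge8pv. \tag{1}$$

Both follow from the union bound $\binom vk p^k$.

### 2.1 Main results

**Theorem 2.1.** *Let $p\le1/2$, $(1-p)^n\le\alpha\le1/4$ and $r\ge2$. Then*

$$\max\{J_r(1/\alpha)-6,\ \ell/8\}\ \le\ M_n^{(r)}(\lambda,\alpha)\ \le\ J_r(1/\alpha)+\begin{cases}C\ell^2,&r=2,\\ C\ell,&r\ge3.\end{cases}$$

*In particular, $M_n^{(r)}(\lambda,\alpha)=J_r(1/\alpha)+O_p(1)$ uniformly in $n$, $\alpha$ and $r$. For $r\ge3$ it is also $\Theta(\ell+J_r(1/\alpha))$.*

**Theorem 2.2.** *Let $p\le1/2$ and $e^{-\lambda}\le\alpha\le1/4$, and put $R=2+\min\{L/\ell,\,1/p\}$. Then*

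$$M_n^{(2)}(\lambda,\alpha)=\Theta\big(\ell\log R+\log^*(1/\alpha)\big).$$

*The lower bound also holds for $(1-p)^n\le\alpha<e^{-\lambda}$, provided $\alpha\le 1/4$.*

The two scales have informal explanations. If the first $z$ blocks of about $1/p$ elements are empty, an event of probability exponentially small in $z$, then the next block can afford to be exponentially larger. Two rounds therefore need only a tower of block sizes, and each further round iterates the construction once more. As for Theorem 2.2, a first round of $k\ell$ tests locates an excellent element except with probability $e^{-\Theta(k)}$. When it fails, the second round must spend about $\ell R^{\Theta(1)}$ tests. The two costs balance when $k$ is of order $\log R$.

### 2.2 An $r$-round construction attaining $J_r(1/\alpha)+O_p(1)$ tests

We begin with a standard random construction. Part (a) is a weak form of a result of De Bonis, Gąsieniec and Vaccaro (2005).

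**Lemma 2.3.** *Let $V$ have $v\ge1$ elements, and let $k\ge1$ be an integer.*

*(a) Some family of $O(k\log(v+1))$ subsets of $V$ leaves fewer than $2k$ compatible elements in $V$ whenever $|E\cap V|\le k$.*

*(b) For any law of $E\cap V$ and any $0<\delta\le1/2$, there is a family of $O(k\log(v/\delta))$ subsets of $V$ with the following property. The probability that $|E\cap V|\le k$ and some compatible element of $V$ is not excellent is at most $\delta$.*

*Proof.* Form $t$ tests by including each element in each test independently with probability $1/(2k)$. A test avoids a given set of at most $k$ elements with probability at least $1/2$. Independently, it meets a given disjoint $k$-set with probability at least $1/3$, and it contains a given further element with probability $1/(2k)$. Hence the property in (a) fails with probability at most $(v+1)^{2k}e^{-t/6}$. The probability in (b) has mean at most $ve^{-t/(4k)}$. ∎

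The next lemma uses one round of $O(\ell)$ tests to find a positive set, together with a very reliable bound on how many excellent elements it contains.

**Lemma 2.4.** *Let $|V|=v$ and $\Lambda\ge\max\{\ell,pv\}$. There are $O(\ell)$ tests inside $V$, one of them $V$ itself, whose responses determine a set $W\subseteq V$ and an integer $k$ as follows. If $V$ is negative, then $W=\varnothing$ and $k=0$. Otherwise $W$ meets $E$ and $k\ge1$. Moreover,*

$$\mathbb P(|E\cap W|>k)\le2e^{-\Lambda},\qquad \mathbb E[k^2]=O(\Lambda^2/\ell^2).$$

*Proof.* If $p>p_0$, test only $V$, and if it is positive take $W=V$ and $k=\lceil8\Lambda\rceil$. Assume now that $p\le p_0$, and put $b=\lceil\log_2(1/p)\rceil$.

There is one level for each $j\ge1$ with $8^j\le\sqrt b$. Let $V_j$ consist of the first $\min\{v,2^{b+j}\}$ elements of $V$, labeled by distinct binary strings of length $b+j$. In these strings choose $d_j=\lfloor b/8^j\rfloor$ disjoint fields of $j+5$ bits. For each field and each of its values, test the elements of $V_j$ having that value in that field. Including $V$, the number of tests is $m_0\le1+32b\sum_j4^{-j}=O(\ell)$.

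Say that level $j$ *works* if one of its tests is positive and at most $2^{b+j-d_j}$ elements of $V_j$ are compatible with its tests. This happens whenever $1\le|E\cap V_j|\le2^{j+4}$, since at most half the values of each field are then positive. We have $p|V_j|\le2^{j+1}$, and $p|V_j|\ge2^j$ unless $V_j=V$. By (1),

$$\mathbb P(V\text{ is positive and level }j\text{ does not work})\le2\exp(-2^j). \tag{2}$$

If $j$ is the first level that works, let $W$ be its compatible set and let $k=\lceil2(\Lambda+m_0)/d_j\rceil$. Since $d_j\ge\lfloor\sqrt b\rfloor$ and $b$ is large, $p|W|\le2^{j+1-d_j}\le e^{-d_j/2}$. By (1), each such response vector contributes at most $e^{-\Lambda-m_0}$ to $\mathbb P(|E\cap W|>k)$, and there are at most $2^{m_0}$ vectors. If $V$ is positive and no level works, take $W=V$ and $k=\lceil8\Lambda\rceil$. This contributes at most $e^{-\Lambda}$ more.

In the first case $k=O(8^j\Lambda/\ell)$, and by (2) a level $j\ge2$ is chosen with probability at most $2\exp(-2^{j-1})$. The second case has probability at most $2\exp(-b^{1/6}/2)$. Summing gives the bound on $\mathbb E[k^2]$. ∎

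For large populations we use a ladder of blocks. Ladders of rapidly growing sizes go back to the unbounded search of Bentley and Yao (1976), and Bshouty et al. (2018) use tower sequences in estimating the number of defectives. Cut the population into consecutive *units* of $u=\lceil2/p\rceil$ elements, the last possibly shorter. A full unit contains no excellent element with probability less than $1/4$.

**Lemma 2.5.** *For $r\ge2$, a population of $s\ge1$ units has an error-free $r$-round procedure with at most $J_r(s)+1$ tests in the first round, and at most $3u$ expected tests in all later rounds together.*

*Proof.* Block $0$ is the first unit. For $1\le j\le J_r(s)$, block $j$ consists of the units whose indices lie in $(a_r(j-1),a_r(j)]$. Test every block, and continue on the first positive one. If this is block $0$, or if $r=2$, test its elements individually. Otherwise apply the $(r-1)$-round procedure to it.

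Put $z=a_r(j-1)$. These are distinct positive integers for $j\ge1$. Block $j$ has at most $a_{r-1}(z)$ units. It is selected only if the preceding $z$ units are negative, an event that is independent of the block and has probability at most $4^{-z}$.

For $r=2$, the later rounds therefore cost at most $u+\sum_{z\ge1}4^{-z}2^zu=2u$ in expectation. For $r\ge3$, by induction, they cost at most

$$u+\sum_{z\ge1}4^{-z}(z+1+3u)=2u+\tfrac79\le3u.\qquad∎$$

*Proof of the upper bound in Theorem 2.1.* Keep only the first $n'=\min\{n,\lceil L/p\rceil\}$ elements. Since $(1-p)^{n'}\le\alpha$, it suffices to search them without error. Call the first $v=\min\{n',\lceil\ell/p\rceil\}$ of them the head, and call the rest the tail. Then $pv\le2\ell$ and $v\le2p^{-2}$.

To search the head in two rounds, apply Lemma 2.3(a) with $k=\lceil16\ell\rceil$, and then test the compatible elements individually. By (1), the expected cost is at most $O(\ell^2)+2k+ve^{-k}=O(\ell^2)$.

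To search it in three rounds, apply Lemma 2.4 with $\Lambda=2\ell$. If the head is positive, apply Lemma 2.3(a) to the resulting $W$ and $k$, and then test the compatible elements of $W$ individually. The expected cost is at most $O(\ell)+O(\ell)\,\mathbb E[k]+2vp^2=O(\ell)$. Both procedures are error-free on the head.

If the tail is nonempty, add to the first round a test of the whole head and the first round of Lemma 2.5 on the tail. Continue on the tail only if the head is negative. This event has probability at most $p$ and is independent of the tail. The tail has at most $\lceil L\rceil\le1/\alpha$ units, so the added cost is at most $J_r(1/\alpha)+2+3up=J_r(1/\alpha)+O(1)$. ∎

### 2.3 A two-round construction attaining $O(\ell\log R+\log^*(1/\alpha))$ tests

If $L/\ell\ge1/p$, then $\log R\ge\ell$, and Theorem 2.1 gives the upper bound of Theorem 2.2. Assume that $L/\ell<1/p$.

Let $V$ consist of the first $n'=\lceil L/p\rceil$ elements. They exist because $L\le\lambda$, and $\log n'=O(\ell)$. Put $\delta=\alpha p/12$ and $\Lambda=\log(1/\delta)$. Then $\max\{\ell,pn'\}\le\Lambda=O(R\ell)$. Let $V_0$ consist of the first $\min\{n',\lceil(4\log R)/p\rceil\}$ elements, and put $k_0=\lceil40\log R\rceil\ge8p|V_0|$.

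The first round consists of the tests of Lemma 2.4 on $V$, the test $V_0$, and the family of Lemma 2.3(a) for $V_0$ and $k_0$. This is $O(\ell\log R)$ tests. The second round has three cases.

1. If $V$ is negative, declare failure.
2. If $V_0$ is positive and has fewer than $2k_0$ compatible elements, test these individually. This finds an excellent element.
3. Otherwise apply Lemma 2.3(b) to $W$, $k$ and $\delta$, using the conditional law of $E\cap W$ given the first-round responses. Output an element of $W$ compatible with these tests.

By (1), case 3 has probability at most $2R^{-4}$, and it uses $O(k\Lambda)$ tests. By the Cauchy–Schwarz inequality, its contribution to the expected cost is

$$O(\Lambda)\sqrt{2R^{-4}\,\mathbb E[k^2]}=O\big(\Lambda^2/(\ell R^2)\big)=O(\ell).$$

Finally, $\log(1-p)\le-p-p^2/2$ and $L\ge1$. The failure probability is therefore at most

$$(1-p)^{n'}+3\delta\le\alpha e^{-p/2}+\alpha p/4\le\alpha.$$

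This proves the upper bound in Theorem 2.2. ∎

### 2.4 No admissible procedure can use fewer than $J_r(1/\alpha)-6$ expected tests

The bound $\ell/8$ follows by counting outputs, as in Nagananda and Kim (2026). Put $t=\lfloor\log_2(1/p)\rfloor\ge\ell/2$. The complete response strings form a prefix-free set, so at most $2^{t-1}$ of them have length less than $t$. Hence $\mathbb P(\text{success},\,T<t)\le2^{t-1}p\le1/2$. An admissible procedure thus has $\mathbb P(T\ge t)\ge1/4$, and

$$\mathbb E[T]\ge\ell/8. \tag{3}$$

For the main bound we remove one round at a time, by finding a gap among the sizes of the first-round tests. Gap arguments of this general kind underlie the inverse Ackermann bounds of Dolev, Dwork, Pippenger and Wigderson (1983).

The induction requires a relaxed cost. Fix $p$. Let $F_r(x)$ be the supremum of $1/\mathbb P(G^c)$ over all finite populations, all $r$-round procedures, and all events $G$ such that the procedure succeeds on $G$ and $\mathbb E[T\mathbf 1_G]\le x$. The function $F_r$ is nondecreasing. Also $F_0\le2$, since a guess without tests succeeds with probability at most $1/2$.

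Write $\pi(S)=(1-p)^{|S|}$. Consider an $r$-round procedure with first-round tests $A_1,\dots,A_m$, and an event $G$ on which it succeeds. Put $\varepsilon=\mathbb P(G^c)$ and $b=\mathbb E[(T-m)\mathbf 1_G]$. For any $N\subseteq[m]$, with $S=\bigcup_{i\in N}A_i$, we claim that

$$\frac{\pi(S)}{F_{r-1}(b/\pi(S))}\le\varepsilon+\sum_{i\notin N}\pi(A_i\cup S). \tag{4}$$

Condition on $E\cap S=\varnothing$, which leaves the same prior on $[n]\setminus S$. Run the last $r-1$ rounds as though exactly the tests indexed by $N$ had been negative, declaring failure if that response vector is impossible. This procedure succeeds on the event $G'$ that $G$ holds and every $A_i$ with $i\notin N$ is positive. Its expected cost on $G'$ is at most $b/\pi(S)$. The conditional probability that $G'$ fails is at most the right side of (4) divided by $\pi(S)$. This proves (4).

**Proposition 2.6.** *For integers $x\ge1$ and $r\ge1$ we have $F_r(x)\le f_r(x)$, where $f_1(x)=4(8x)^{2x}$ and $f_r(x)=a_r(x+5)$ for $r\ge2$.*

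*Proof.* We first check that

$$\big(z^4f_r(z^2)\big)^4\le a_r(z^4)\qquad\text{for all integers } z\ge16,\ r\ge1. \tag{5}$$

For $r=1$ this says $16\log_2z+8+8z^2(3+2\log_2z)\le z^4$. It holds at $z=16$, and the ratio of the left side to the right side decreases in $z$. For $r\ge2$, put $B=a_r(z^2+5)\ge2^{z^2}\ge z^4$. The left side of (5) is at most $B^8\le2^B\le a_r(z^2+6)\le a_r(z^4)$.

Now take a procedure and an event $G$ with $\mathbb E[T\mathbf 1_G]=m(1-\varepsilon)+b\le x$.

*The case $r=1$.* We may assume $\varepsilon\le1/2$, so that $m\le2x$. Starting from $N=\varnothing$, add an index $i\notin N$ as long as one exists with $\pi(A_i\setminus S)\ge1/(8x)$. At the end $\pi(S)\ge(8x)^{-2x}$, and the sum in (4) is at most $\pi(S)/4$. Since $F_0\le2$, inequality (4) gives $\varepsilon\ge\pi(S)/4\ge1/f_1(x)$.

*The case $r\ge2$.* We may assume $\varepsilon<1/(x+1)$. Then $m\le x$ and $b\le x-m+1$. Define

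$$x_0=\max\{16,\,x-m+1\},\qquad x_{j+1}=x_j^4\,f_{r-1}(x_j^2).$$

We have $16^4=a_2(4)$, and $z^4\le2^z$ for $z\ge16$. Hence $x_0^4\le a_r(x-m+4)$. By (5), $x_{j+1}^4\le a_{r-1}(x_j^4)$, so $x_j^4\le a_r(x-m+4+j)$ for all $j$. In particular $x_{m+1}\le a_r(x+5)$. It remains to prove that $\varepsilon\ge1/x_{m+1}$.

Order the tests by nondecreasing size, and put $P_i=\prod_{h\le i}\pi(A_h)^{-1}$, with $P_0=1$. Let $j\in\{0,\dots,m\}$ be the largest index with $P_j\le x_j$, and take $N=\{1,\dots,j\}$. Then $\pi(S)\ge1/x_j$ and $b/\pi(S)\le x_j^2$.

Write $f=f_{r-1}(x_j^2)$ and $Q=x_{j+1}/x_j=x_j^3f$. For $1\le d\le m-j$, the ordering, the maximality of $j$ and the inequality $x_{i+1}\ge x_i^4$ give

$$\pi(A_{j+d})^{-d}\ge\frac{P_{j+d}}{P_j}>\frac{x_{j+d}}{x_j}\ge Q^{4^{d-1}}\ge Q^{d^2}.$$

Thus $\sum_{i>j}\pi(A_i)\le\sum_{d\ge1}Q^{-d}\le2/Q$. By (4) and the induction hypothesis,

$$\varepsilon\ge\frac1{x_jf}-\frac2{x_j^3f}\ge\frac1{x_j^4f}=\frac1{x_{j+1}}\ge\frac1{x_{m+1}}.\qquad∎$$

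Apply the proposition to an admissible procedure, with $G$ the event of success and $x=\lfloor\mathbb E[T]\rfloor+1$. It gives $1/\alpha\le a_r(x+5)$, so $J_r(1/\alpha)\le\mathbb E[T]+6$. This completes the proof of Theorem 2.1. ∎

### 2.5 No admissible two-round procedure can use $o(\ell\log R)$ expected tests

The proof has three parts. An entropy inequality limits how much a fixed family of tests can reveal while elements are deleted from a set. From it we deduce that $m$ tests leave every element unlikely to be excellent, on an event of probability $e^{-O(1+m/\ell)}$. We then show that the second round is expensive on that event.

For a fixed family of $m$ tests, let $U(D)\in\{0,1\}^m$ be the response vector when the excellent set is $D$. We write $H$ for entropy and $I$ for mutual information.

**Lemma 2.7.** *Let $X=(X_1,\dots,X_k)$ be random subsets of a finite set, with any joint law. Put $U_i=U(X_1\cup\dots\cup X_i)$ and $\Delta=\sum_iH(X_i)-H(X)$. Then*

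$$\sum_{i=1}^kI(X_i;U_i)\le2\Delta+13m.$$

The coefficient of $m$ does not depend on $k$. Giving the exact number of sets that meet each test would cost a factor $\log k$. Zhang (2026) removes a similar logarithm in a worst-case problem on equal unions, by choosing a subpopulation that maximizes a potential. We instead condition on an optimally chosen variable, in the spirit of the correlation rounding of Raghavendra and Tan (2012).

*Proof.* Choose a function $Z$ of $X$ that maximizes $\sum_iI(X_i;Z)-2H(Z)$. There are only finitely many partitions to consider. Let $\Delta_Z=\sum_iH(X_i\mid Z)-H(X\mid Z)\ge0$, so that

$$\sum_iI(X_i;Z)+\Delta_Z=\Delta+H(Z).$$

Comparing $Z$ with a constant gives $2H(Z)\le\Delta+H(Z)$, that is, $H(Z)\le\Delta$. Hence

$$\sum_iI(X_i;Z)+\Delta_Z\le2\Delta. \tag{6}$$

Comparing $Z$ with $(Z,W)$ gives, for every function $W$ of $X$,

$$\sum_iI(X_i;W\mid Z)\le2H(W). \tag{7}$$

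Put $U_0=0$. Since $U_i$ is a function of $U_{i-1}$ and $X_i$,

$$I(X_i;U_i\mid Z)=H(U_i\mid Z)-H(U_{i-1}\mid Z)+I(U_{i-1};X_i\mid Z)+H(U_{i-1}\mid U_i,X_i,Z).$$

On summing over $i$, the first two terms telescope to at most $m\log2$. The third terms add up to at most $\sum_iI(X_1,\dots,X_{i-1};X_i\mid Z)=\Delta_Z$. Using $I(X_i;U_i)\le I(X_i;Z)+I(X_i;U_i\mid Z)$ and (6), we obtain

$$\sum_iI(X_i;U_i)\le2\Delta+m\log2+\sum_iH(U_{i-1}\mid U_i,X_i,Z). \tag{8}$$

We bound the last sum one test at a time. Fix a test $A$, and define

$$\xi_i=\mathbf 1\{X_i\cap A\ne\varnothing\},\qquad q_i=\mathbb P(\xi_i=1\mid Z),\qquad Q_i=q_1+\dots+q_i.$$

Let $\tau$ be the first index with $\xi_i=1$, or $k+1$ if there is none. When $\xi_i=0$, the $A$-coordinate of $U_{i-1}$ is determined by $U_i$. When $\xi_i=1$, it records whether $\tau=i$, and we predict this event with probability $\frac12e^{-Q_{i-1}}$.

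Conditional entropy is at most the expected logarithmic loss of any predictor, and $-\log(1-z/2)\le z$ for $0\le z\le1$. The contribution of $A$ to the last sum in (8) is therefore at most

$$\log2+\mathbb E[Q_{\tau-1}]+\mathbb E\sum_iq_ie^{-Q_{i-1}}\le\log2+\mathbb E[Q_{\tau-1}]+2.$$

The second step telescopes, using $q\le2(1-e^{-q})$ for $0\le q\le1$.

Let $W=\lfloor Q_{\tau-1}\rfloor$. On the event $Q_i<W$, which is determined by $(Z,W)$, we have $\xi_i=0$. On that event the relative entropy of the law of $\xi_i$ given $(Z,W)$, with respect to its law given $Z$, is $-\log(1-q_i)\ge q_i$. Consequently

$$\sum_iI(X_i;W\mid Z)\ge\mathbb E\sum_{i:\,Q_i<W}q_i\ge\mathbb E[W]-1.$$

A nonnegative integer variable satisfies $H(W)\le1+\log(1+\mathbb E[W])$. So (7) gives $\mathbb E[W]\le3+2\log(1+\mathbb E[W])$, which forces $\mathbb E[W]<8$. Thus $\mathbb E[Q_{\tau-1}]\le9$, and each test contributes at most $11+2\log2<13$ to (8). ∎

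**Proposition 2.8.** *Let $p\le p_0$, and fix $m\le p^{-1/8}$ tests. On an enlarged probability space there are at most $4^m$ disjoint events, called cells, of total probability at least $e^{-C(1+m/\ell)}$, with the following property. On each cell $G$ the response vector is constant, and*

$$\mathbb P(x\in E\mid G)\le2p^{1/8}\qquad\text{for every }x\in[n].$$

Steps 3 and 4 below adapt the device of Kapralov et al. (2017), who alternately delete a recovered element and subsample the remaining set.

*Proof.* Put $\eta=p^{1/8}$.

*Step 1: large tests.* Start from $V=\varnothing$. While some test $A$ has $0<|A\setminus V|\le p^{-9/8}$, add its elements to $V$. At the end $v=|V|\le p^{-5/4}$, and every test not contained in $V$ has more than $p^{-9/8}$ elements outside $V$.

Let $\mathcal O$ be the event that all these tests meet $E\setminus V$. It is independent of $E\cap V$, and $\mathbb P(\mathcal O)\ge1-m\exp(-p^{-1/8})\ge1/2$. From now on, $U$ records only the tests contained in $V$.

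*Step 2: lists of likely elements.* Put $K=\lceil8+500m/\ell\rceil$ and $p_j=1-(1-p)^{j/K}$ for $0\le j\le K$. Let $\mathbb P_j$ be the law of a set $D\subseteq V$ that contains each element independently with probability $p_j$.

For each $j\ge1$ and each response vector $y$, build a list $\mathcal L_j(y)$, initially empty. Consider the event

$$\mathcal F_j(y)=\{U(D)=y,\ D\cap\mathcal L_j(y)=\varnothing\}.$$

While this event has positive $\mathbb P_j$-probability, and some element has conditional probability greater than $\eta$ of lying in $D$, add that element to the list. Stop in any case when the list has $\lfloor p^{-1/4}\rfloor$ elements.

Call the final event $\mathcal F_j(y)$ *diffuse* if it has positive probability and all these conditional probabilities are at most $\eta$. Each addition multiplies the probability of the event by at most $1-\eta$. For each $j$, the events that are not diffuse therefore have total probability at most

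$$\exp(-\eta\lfloor p^{-1/4}\rfloor)\le4^{-K-1}, \tag{9}$$

where we used $K\le9+500p^{-1/8}/\ell$ and the fact that $\ell$ is large.

*Step 3: a deletion process.* Draw $S_K$ from $\mathbb P_K$, and do the following for $j=K,\dots,1$. Let $X_j$ consist of the least element of $S_j\cap\mathcal L_j(U(S_j))$, or be empty if there is none. Put each element of $S_j\setminus X_j$ into $S_{j-1}$ independently with probability $p_{j-1}/p_j$, and otherwise into a set $B_j$. Then $S_0=\varnothing$ and $S_j=B_1\cup X_1\cup\dots\cup B_j\cup X_j$.

We apply Lemma 2.7 to the sequence $(B_1,X_1,\dots,B_K,X_K)$. Put

$$\beta_j=p_j-p_{j-1},\qquad s=\sum_j\mathbb P(X_j\ne\varnothing),\qquad h=\sum_jH(X_j).$$

Every possible value of the sequence has probability $(1-p)^{v-|S_K|}\prod_j\beta_j^{|B_j|}p_j^{|X_j|}$. Its joint entropy is therefore at least

$$v(1-p)p+\sum_j\mathbb E|B_j|\log(1/\beta_j)+s\ell.$$

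Comparison with the law $B\mapsto\beta_j^{|B|}/(1+\beta_j)^v$ gives $H(B_j)\le\mathbb E|B_j|\log(1/\beta_j)+v\beta_j$. Since $\sum_j\beta_j=p$, it follows that

$$\Delta\le h-s\ell+vp^2\le h-s\ell+1.$$

A nonempty $X_j$ has at most $p^{-5/4}$ possible values, and at most $p^{-1/4}$ once $U(S_j)$ is known. Hence

$$h\le K\log2+\tfrac54s\ell,\qquad\sum_jI(X_j;U(S_j))\ge h-K\log2-\tfrac14s\ell.$$

Lemma 2.7 now gives $\frac74s\ell\le h+K\log2+2+13m$, and so $s\ell\le4K+26m$. For $\ell\ge100$ this yields $s<K/10$.

Fewer than $K/5$ indices $i$ have $\mathbb P(X_i\ne\varnothing)>1/2$. We may therefore fix $j_0\in\{1,\dots,K-1\}$ such that

$$\mathbb P(X_j=\varnothing)\ge1/2\qquad\text{for both }j=j_0\text{ and }j=K-j_0. \tag{10}$$

*Step 4: comparison with the product law.* We claim that for all $j\ge1$ and $S\subseteq V$,

$$\mathbb P(S_j=S)\le4^K\,\mathbb P_j(D=S). \tag{11}$$

For $i\ge j$, let $\psi_i(D)$ be the probability of obtaining $S$ when each element of $D$ is retained independently with probability $p_j/p_i$. Deleting one element of $D$ either makes $\psi_i(D)$ zero or multiplies it by $p_i/(p_i-p_j)$. For $i>j$, concavity of $i\mapsto p_i$ gives

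$$p_i-p_j=(1-p)^{j/K}p_{i-j}\ge\frac{i-j}{2i}\,p_i.$$

Thus

$$\mathbb E[\psi_{i-1}(S_{i-1})\mid S_i]=\psi_i(S_i\setminus X_i)\le\frac{2i}{i-j}\,\psi_i(S_i).$$

The product of these factors over $j<i\le K$ is $2^{K-j}\binom Kj\le4^K$. Since $\psi_j(S_j)=\mathbf 1\{S_j=S\}$ and $\mathbb E[\psi_K(S_K)]=\mathbb P_j(D=S)$, the claim follows.

*Step 5: the cells.* We have $X_j=\varnothing$ exactly when $S_j\in\bigcup_y\mathcal F_j(y)$. By (9), (10) and (11), the diffuse events have total $\mathbb P_j$-probability at least $4^{-K-1}$, both for $j=j_0$ and for $j=K-j_0$.

Generate $E\cap V$ as $D'\cup D''$, where $D'$ and $D''$ are independent with laws $\mathbb P_{j_0}$ and $\mathbb P_{K-j_0}$. This union has the correct law. The cells are the events

$$\{D'\in\mathcal F_{j_0}(y'),\ D''\in\mathcal F_{K-j_0}(y'')\}\cap\mathcal O$$

in which both $\mathcal F_{j_0}(y')$ and $\mathcal F_{K-j_0}(y'')$ are diffuse. There are at most $4^m$ of them, with total probability at least $4^{-2K-2}/2$. Each determines all $m$ responses. Given a cell, an element of $V$ is excellent with probability at most $2\eta$, and any other element with probability at most $2p$. ∎

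We now turn to the second round. The parity step in the next proof is the one used for locally thin families by Alon, Fachini and Körner (2000). We also use the inequality of Harris (1960): under a product measure, the probability of an intersection of increasing events is at least the product of their probabilities.

**Lemma 2.9.** *Let $p\le p_0$, and consider an admissible two-round procedure. Let $G$ be an event of probability at least $e^{-\kappa_0}$ on which the first-round response is a fixed vector $y$, and suppose that $\mathbb P(x\in E\mid G)\le2p^{1/8}$ for all $x$. Let $t$ be the number of second-round tests made after $y$, and put $\kappa=\kappa_0+t+2$. If $\kappa\le p^{-1/32}$, then*

$$L\le64\,\ell\,(1+\kappa/\ell)^2.$$

*Proof.* Put $\eta=p^{1/8}$. For $z\in\{0,1\}^t$, let $G_z$ be the part of $G$ on which the second-round response is $z$. Call $z$ *heavy* if $\mathbb P(G_z\mid G)\ge2^{-t-1}$. The heavy vectors carry at least half the probability of $G$, and each has $\mathbb P(G_z)\ge2e^{-\kappa}$.

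For heavy $z$, let $Y(z)=\{x:\mathbb P(x\in E\mid G_z)>1/2\}$. Writing $Y=Y(z)$, Jensen's inequality gives

$$e^{|Y|}\le\mathbb E\big[e^{2|E\cap Y|}\mid G_z\big]\le e^\kappa(1+e^2p)^{|Y|}\le e^{\kappa+|Y|/2}.$$

So $|Y(z)|\le2\kappa$. For any fixed $x$, the heavy $z$ with $x\in Y(z)$ have total conditional probability at most $4\eta$ given $G$.

We can therefore choose heavy vectors $z_1,\dots,z_g$, with $g=\lceil1/(16\kappa\eta)\rceil$ and repetitions allowed, whose sets $Y(z_i)$ are pairwise disjoint. Indeed, after $i<g$ choices the excluded heavy vectors have conditional probability at most $8\kappa\eta i<1/2$.

Put $d=\lceil32(t+1)/\ell\rceil$, which is at most $\kappa$ for $\ell\ge32$. Then $g/d\ge p^{-1/16}/16\ge p^{-1/32}$, and so $\binom gd\ge(g/d)^d>2^t$. Hence two distinct $d$-subsets of the indices give the same sum of the $z_i$ modulo $2$.

Let $N$ be their symmetric difference, so that $2\le|N|\le2d$. Each coordinate equals $1$ in an even number of the vectors $z_i$ with $i\in N$. Their Boolean union $z^*$ is therefore unchanged when any one index is removed from $N$.

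Let $x$ be the output on the responses $(y,z^*)$, or any element if the procedure declares failure there. At most one $i\in N$ has $x\in Y(z_i)$. Remove that index, if it exists, to obtain a nonempty set $N'$. For $i\in N'$,

$$\mathbb P(G_{z_i}\cap\{x\notin E\})\ge e^{-\kappa}. \tag{12}$$

Let $S$ be the union of $\{x\}$ and all tests that are negative in $(y,z^*)$. Let $\Gamma_i$ be the event that $E\setminus S$ meets every test that is positive in $(y,z_i)$. The event in (12) implies both $E\cap S=\varnothing$ and $\Gamma_i$, so each of these has probability at least $e^{-\kappa}$.

The events $\Gamma_i$ are increasing and are independent of $E\cap S$. If $E\cap S=\varnothing$ and all $\Gamma_i$ with $i\in N'$ hold, then the responses are $(y,z^*)$ and $x\notin E$, so the procedure fails. Harris's inequality gives $\alpha\ge e^{-\kappa(2d+1)}$. Hence $L\le\kappa(3+64\kappa/\ell)\le64\ell(1+\kappa/\ell)^2$. ∎

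*Proof of the lower bound in Theorem 2.2.* Take an admissible procedure with $m$ first-round tests, and write $\mathbb E[T]=\mu\ell$. Then $m\le\mu\ell$, and $\mu\ge1/8$ by (3). Together with Theorem 2.1, this gives $\mathbb E[T]=\Omega(\log^*(1/\alpha))$. It remains to prove that $\log R=O(\mu)$.

Since $\log R\le2\ell$, this is immediate if $p>p_0$ or $m>p^{-1/8}$. Otherwise apply Proposition 2.8, and let $\theta\ge e^{-C(1+\mu)}$ be the total probability of the cells. The cells of probability at least $\theta4^{-m}/2$ have total probability at least $\theta/2$. On one of them, the number of second-round tests is therefore at most $2\mu\ell/\theta$.

For this cell take $\kappa_0=\log(2\cdot4^m/\theta)$ in Lemma 2.9. Then

$$\log(1+\kappa/\ell)=O(1+\mu).$$

If $\kappa>p^{-1/32}$, then $1+\kappa/\ell\ge p^{-1/64}$, because $p\le p_0$. If not, the lemma gives $L/\ell\le64(1+\kappa/\ell)^2$. In both cases

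$$\min\{L/\ell,\,1/p\}\le64(1+\kappa/\ell)^{64}.$$

Thus $\log R=O(1+\mu)=O(\mu)$, which completes the proof of Theorem 2.2. ∎

### 2.6 Discussion

Throughout this subsection, $p\le1/2$ and $\alpha\le1/4$ is feasible.

(a) *The range of the logarithmic law.* Let $p\to0$ with $\alpha\ge e^{-\lambda}$. By Theorem 2.2, $M_n^{(2)}=O(\log(n/\lambda))$ holds if and only if $\alpha\ge p^{O(1)}$. For fixed $\lambda$, the implied constant can be taken independent of $\lambda$ and $\alpha$ once $n$ is large, and the boundary value $\alpha=e^{-\lambda}$ is included.

(b) *Every round matters.* The definitions give $J_{r+1}(x)\le1+J_{r+1}(J_r(x))$, so $J_{r+1}=o(J_r)$. For fixed $p$ and $r\ge2$, it follows that $M_n^{(r+1)}/M_n^{(r)}\to0$ as $\alpha\to0$. This answers the question of Nagananda and Kim on whether more adaptivity can change more than constants. At $\alpha=(1-p)^n$ we have $J_r(1/\alpha)=J_r(n)+O_p(1)$. Thus Katona's error-free two-round problem, which costs about $2\sqrt n$ in the worst case, costs $\log^*n+O_p(1)$ on average.

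(c) *Rounds needed for bounded cost.* Let $\rho(x)=\min\{r\ge2:a_r(3)\ge x\}$ be the inverse Ackermann function. With $\rho(1/\alpha)$ rounds the cost is $O_p(1)$. Conversely, $a_{r+1}(x)\ge a_r(x+1)$ for $x\ge3$. If $r\ge2$ and $M_n^{(r)}\le B$ for an integer $B$, then $1/\alpha\le a_r(B+6)\le a_{r+B+3}(3)$. So $r\ge\rho(1/\alpha)-B-3$.

(d) *Replacing the disjunct family.* The construction of Nagananda and Kim draws all its tests from one family fixed in advance. Suppose that any such family has $m\le p^{-1/8}$ members, with $p\le p_0$. On each cell of Proposition 2.8 the procedure fails with conditional probability at least $1/2$. Hence $L=O(1+m/\ell)$, and with (3) this gives $m=\Omega(\ell L)$. Weakening disjunctness therefore cannot remove the factor $\log(1/\alpha)$ from the size of the family. The second-round tests must depend on the first-round responses, as they do in Section 2.3.

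## 3 Numerical illustrations

Table 1 lists the confidence term of Theorem 2.1. It stays small for every practical $\alpha$, so the separation between rounds in Section 2.6(b) is an asymptotic phenomenon.

| $\alpha$ | $J_2(1/\alpha)$ | $J_3(1/\alpha)$ | $J_4(1/\alpha)$ |
|---|---|---|---|
| $10^{-1}$ | 3 | 3 | 3 |
| $10^{-3}$ | 4 | 3 | 3 |
| $10^{-9}$ | 5 | 4 | 3 |
| $10^{-100000}$ | 6 | 4 | 3 |

*Table 1: The confidence term for two, three and four rounds.*

Table 2 evaluates the two theorems at $\lambda=\sqrt n$. Two rounds pass through several orders of growth as $\alpha$ decreases, while three rounds remain logarithmic throughout.

| $\alpha$ | order of $M_n^{(2)}$ | order of $M_n^{(3)}$ |
|---|---|---|
| $n^{-10}$ | $\log n$ | $\log n$ |
| $\exp(-\log^2n)$ | $\log n\,\log\log n$ | $\log n$ |
| $\exp(-e^{\sqrt{\log n}})$ | $\log^{3/2}n$ | $\log n$ |
| $e^{-\lambda}$ | $\log^2n$ | $\log n$ |

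*Table 2: Optimal orders for $\lambda=\sqrt n$ as $n\to\infty$.*

## 4 Conclusion and future directions

For $p\le1/2$ and feasible $\alpha\le1/4$, the cost of statistical search in $r\ge3$ rounds has order $\log(1/p)+J_r(1/\alpha)$. For fixed $p$ and all $r\ge2$, the second term gives the cost up to an additive constant. When $\alpha\ge e^{-\lambda}$, the two-round cost is obtained, up to constant factors, by multiplying the first term by $\log R$. Three questions remain.

(i) *Leading constants.* Theorem 2.2 does not identify the constant in front of $\ell\log R$. The factor $13$ in Lemma 2.7 was not optimized.

(ii) *Two rounds below $e^{-\lambda}$.* For $(1-p)^n\le\alpha<e^{-\lambda}$, the lower bound of Theorem 2.2 and the upper bound of Theorem 2.1 both apply. They match for fixed $p$, but not in general.

(iii) *Noisy tests.* Lemma 2.5 trusts a single test of each block. It is not clear how much of the hierarchy survives when responses can be wrong.

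## References

Alon, N. and Asodi, V. (2006). Tracing a single user. *European J. Combin.* 27, 1227–1234.

Alon, N., Fachini, E. and Körner, J. (2000). Locally thin set families. *Combin. Probab. Comput.* 9, 481–488.

Bentley, J. L. and Yao, A. C. (1976). An almost optimal algorithm for unbounded searching. *Inform. Process. Lett.* 5, 82–87.

Berger, T. and Levenshtein, V. I. (2002). Asymptotic efficiency of two-stage disjunctive testing. *IEEE Trans. Inform. Theory* 48, 1741–1749.

Bshouty, N. H. (2026). A tight scale-locality bound for partial detection in non-adaptive group testing. arXiv:2608.11858.

Bshouty, N. H., Bshouty-Hurani, V. E., Haddad, G., Hashem, T., Khoury, F. and Sharafy, O. (2018). Adaptive group testing algorithms to estimate the number of defectives. *Proc. ALT*. arXiv:1712.00615.

Bshouty, N. H. and Haddad-Zaknoon, C. A. (2023). On detecting some defective items in group testing. arXiv:2307.04822.

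Csűrös, M. and Ruszinkó, M. (2005). Single-user tracing and disjointly superimposed codes. *IEEE Trans. Inform. Theory* 51, 1606–1611.

De Bonis, A., Gąsieniec, L. and Vaccaro, U. (2005). Optimal two-stage algorithms for group testing problems. *SIAM J. Comput.* 34, 1253–1270.

Dolev, D., Dwork, C., Pippenger, N. and Wigderson, A. (1983). Superconcentrators, generalizers and generalized connectors with limited depth. *Proc. STOC*.

Gerbner, D. and Vizer, M. (2020). Rounds in a combinatorial search problem. *Discrete Appl. Math.* 276, 60–68.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Kapralov, M., Nelson, J., Pachocki, J., Wang, Z., Woodruff, D. P. and Yahyazadeh, M. (2017). Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams. *Proc. FOCS*. arXiv:1704.00633.

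Katona, G. O. H. (2011). Finding at least one excellent element in two rounds. *J. Statist. Plann. Inference* 141, 2946–2952.

Knill, E. (1995). Lower bounds for identifying subset members with subset queries. *Proc. SODA*. arXiv:math/9411219.

Nagananda, K. G. and Kim, J. S. (2026). Statistical two-round search for one excellent element. arXiv:2605.15612.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*.

Zhang, C. (2026). Equal unions with prescribed group sizes. arXiv:2612.20513.
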